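# An All-or-Nothing Law for Adversarially Robust Inference on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A label at the root of a $d$-ary tree is copied down the edges with correlation $\theta$. An adversary then rewrites a random $\rho$-fraction of the leaves, and a learner tries to infer the label. Hopkins and Li introduced this model and showed that inference succeeds when $d\theta^2$ is at least a large multiple of a logarithm. We prove that for every $d\ge2$ the model has a sharp transition with no intermediate phase. Below a threshold $\theta_*(d)$, an exponentially small corruption rate makes the optimal adversarial risk exactly $1/2$. Above it, a linear-time algorithm tolerates a constant corruption rate and recovers the uncorrupted posterior with vanishing error. We characterize $\theta_*(d)$ by the growth rate of an isoperimetric ratio and show that it is computable. It lies strictly above the Kesten–Stigum bound, so the transition is discontinuous. The main step is an isoperimetric inequality for the law of the leaves that is uniform in the depth.

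## 1 Introduction

Broadcasting on trees is a basic model of hierarchical data, in which a hidden label generates the observed features through many layers of noisy copying. Without corruption, the label can be inferred from arbitrarily deep leaves exactly when $d\theta^2>1$, the Kesten–Stigum condition [3, 8, 13].

Random errors at the leaves turn out to be harmless. They do not move the threshold [12]. They do not even reduce the limiting accuracy, as conjectured by Mossel, Neeman and Sly [17] and proved by Yu and Polyanskiy [19]. Worst-case errors are fatal, even at a vanishing rate [9].

Hopkins and Li [9] proposed a model between the two, in which the locations of the errors are random but their values are adversarial. They proved that belief propagation is robust when $d\theta^2$ is large compared with $\log(d/(1-\theta))$. They asked whether robustness extends down to the Kesten–Stigum bound or whether the transition moves.

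The location of the transition is only part of the problem. As $\theta$ grows, the adversary could first lose the power to erase the label exactly, later the power to erase it asymptotically, and later still the power to distort the posterior. We show that, for small corruption rates, all three changes happen at the same point, for every degree. Our contributions are as follows.

- **A formula for the threshold:** Let $\Lambda_h$ be the least total influence per unit of correlation with the root, over all functions of the leaves at depth $h$. The limit $\Lambda(\theta)=\lim\Lambda_h^{1/h}$ exists and is strictly decreasing. It crosses $1$ at a point $\theta_*>d^{-1/2}$ (Theorem 1).

- **Nothing below the threshold:** For $\theta<\theta_*$, an adversary with an exponentially small corruption rate can make the two class-conditional laws identical. No estimate of the posterior does asymptotically better than the prior (Theorem 2).

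- **No intermediate phase:** The minimum defining $\Lambda_h$ might be attained by extremely rare events, which are useless as classifiers. We prove that above $\theta_*$ there are nevertheless estimators with constant correlation and vanishing total influence (Theorem 3). This is the central step.

- **Everything above the threshold:** For $\theta>\theta_*$ and small constant $\rho$, the optimal adversarial risk converges to the Bayes risk without an adversary. The uncorrupted posterior can be recovered with vanishing error (Theorem 4).

Section 2 collects background, and Section 3 defines the problem and reviews earlier work. Sections 4–7 prove the four theorems, and Section 8 lists what remains open. The lemmas are proved in the appendices.

**Notation:** We fix $d\ge2$. For $\theta\in(0,1)$ we put $p=(1+\theta)/2$ and $q=(1-\theta)/2$. We write $\mu(f)$ for the integral of $f$ against $\mu$, and $z_\pm=\max(\pm z,0)$. For a sign vector $x$, the vector $x^u$ is $x$ with coordinate $u$ flipped. Sets are identified with their indicators. Constants may depend on $d$ and on the correlation parameters, but never on the depth.

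## 2 Preliminaries

### 2.1 The Broadcast Process

Every vertex has $d$ children, and $L_h$ is the set of vertices at distance $h$ from the root $o$. The spin $\sigma_o$ is uniform on $\{\pm1\}$. Each child independently agrees with its parent with probability $p$.

Let $x=\sigma_{L_h}$ be the leaves, and let $x_v$ be the leaves below $v$. We write $\nu_h$ for the law of $x$, and $\nu_h^\pm$ for its law given $\sigma_o=\pm1$. The posterior mean is $X_h=\mathbb E[\sigma_o\mid x]$, so that $\nu_h^\pm=(1\pm X_h)\nu_h$. We use three standard facts.

**(F1)** Given all spins outside the subtree of $v$, the spin $\sigma_v$ takes each value with probability at least $q$. Hence $\nu_h(x^u)\le(p/q)\nu_h(x)$. Also, any $M$ leaves take prescribed values with probability at least $q^M$ given the other leaves.

**(F2)** For $k\ge1$ and $y\in[-1,1]^{L_k}$, put
$$\Psi(y)=\mathbb E\prod_{v\in L_k}(1+\sigma_vy_v),\qquad \Phi(y)=\frac1{\Psi(y)}\,\mathbb E\Big[\sigma_o\prod_{v\in L_k}(1+\sigma_vy_v)\Big].$$
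Conditioning on level $k-1$ gives $\Psi\ge(2q)^{d^k}$. The value $\Phi(y)$ is computed by belief propagation, which assigns $\tanh\sum_i\operatorname{artanh}(\theta y_i)$ to a vertex whose children have values $y_1,\dots,y_d$. Since $\tanh$ is subadditive on $[0,\infty)$, we have $|\Phi(y)|\le\theta^k\sum_v|y_v|$.

**(F3)** The sequence $X_h$ is a bounded backward martingale, so it converges almost surely and in $L^2$ to some $X_\infty$. We have $\mathbb EX_\infty^2>0$ if and only if $d\theta^2>1$ [3, 8, 13].

The *$s$-noisy leaves* are the leaves multiplied by independent signs of mean $s$. Let $\widetilde X_h$ be the posterior mean of $\sigma_o$ given them.

**Proposition 1** (Yu and Polyanskiy [19, Theorem 1]). *For all $d\ge2$ and $\theta,s\in(0,1)$, the sequence $\widetilde X_h$ converges in law to $X_\infty$.*

### 2.2 Entropy and Comparison of Channels

For $f\ge0$, let $\operatorname{Ent}_\mu f=\mu(f\log f)-\mu(f)\log\mu(f)$. We use the following properties; see [4].

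- **(E1)** If $\mu\le C\mu'$, then $\operatorname{Ent}_\mu f\le C\operatorname{Ent}_{\mu'}f$. Indeed, $\operatorname{Ent}_\mu f=\inf_{c>0}\mu(f\log(f/c)-f+c)$, and the integrand is nonnegative.
- **(E2)** $\operatorname{Ent}_\mu f\le\operatorname{Var}_\mu(f)/\mu(f)$.
- **(E3)** Under a product measure, the entropy is at most the sum of the expected entropies in the single factors.
- **(E4)** If $\mu(f)=1$, then $\mu(fg)\le\operatorname{Ent}_\mu f+\log\mu(e^g)$.

**Proposition 2** (Blackwell [2]). *Consider two channels from a uniform sign to finite alphabets, with posterior means $U$ and $V$. The second is the first followed by a Markov kernel if and only if $\mathbb E(U-t)_+\ge\mathbb E(V-t)_+$ for all $t\in\mathbb R$.*

When $U$ and $V$ are symmetric, it is enough to check $t\ge0$.

## 3 Robust Inference on Trees: Definitions and Related Work

### 3.1 The Semirandom Adversary

Let $S\subseteq L_h$ contain each leaf independently with probability $\rho\in(0,1)$, independently of the spins. Let $B(x,S)$ be the set of sign vectors that agree with $x$ outside $S$. Following [9], a *$\rho$-semirandom adversary* is a possibly randomized map $\mathcal A$ with $\mathcal A(x,S)\in B(x,S)$. The learner sees only the output of $\mathcal A$.

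We measure classification by the optimal adversarial risk,
$$\operatorname{Risk}_h(\rho)=\inf_f\ \mathbb P\big(f(x')\ne\sigma_o\text{ for some }x'\in B(x,S)\big).$$
We measure posterior inference by
$$\operatorname{MSE}_h(\rho)=\inf_Z\ \sup_{\mathcal A}\ \mathbb E\big(Z(\mathcal A(x,S))-X_h(x)\big)^2.$$
Here $f$ takes values in $\{\pm1\}$ and $Z$ takes values in $[-1,1]$. Both may be randomized. Comparing with the uncorrupted problem and with constant outputs gives
$$\tfrac12(1-\mathbb E|X_h|)\le\operatorname{Risk}_h(\rho)\le\tfrac12,\qquad 0\le\operatorname{MSE}_h(\rho)\le\mathbb EX_h^2.\tag{1}$$
We will show that both quantities go to their upper bounds when $\theta<\theta_*$. Both go to their lower bounds when $\theta>\theta_*$ and $\rho$ is small.

### 3.2 Related Work

The closest work is [9]. When $d\theta^2\ge C\log(d/(1-\theta))$, it shows that belief propagation tolerates $\rho$ up to a small multiple of $\theta$. Its impossibility result for this adversary requires $\rho$ to be a larger multiple of $\theta$. Moitra, Perry and Wein [15] showed that a monotone adversary, which edits the graph, shifts reconstruction thresholds. Jain, Koehler, Liu and Mossel [11] showed that algorithms with bounded memory miss the Kesten–Stigum bound.

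We use several known techniques.

- Bounding adversarial risk by transporting the class-conditional laws is due to Bhagoji, Cullina and Mittal [1] and to Pydi and Jog [18]. We use the version in [18], where both laws move toward each other. Our transport is a discrete form of the Dacorogna–Moser construction [6].
- Lemma 6 is a form of the Huber–Strassen principle [10], that a submodular constraint admits one least favorable solution for all priors. The principle was applied to adversarial risk in [18]. The level-set argument we give is familiar from total variation denoising [5].
- The percolation representation in Lemma 2 appears in [8]. The entropy recursion in Lemma 8 follows Martinelli, Sinclair and Weitz [14]. Recursive reconstruction by blocks was studied by Mossel [16].
- Defining a critical point by a finite-size criterion and then proving sharpness follows the pattern of Duminil-Copin and Tassion [7].

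## 4 The Threshold via Total Influence

In this section we define $\theta_*$. For $f:\{\pm1\}^{L_h}\to\mathbb R$, the *advantage* and the *total influence* are
$$a(f)=\mathbb E[\sigma_of(x)]=\nu_h(X_hf),\qquad I(f)=\sum_{u\in L_h}\mathbb E|f(x)-f(x^u)|.$$
We write $I_\mu$ when $x$ has law $\mu$ instead of $\nu_h$. Both functionals vanish on constants and satisfy the coarea formulas
$$a(f)=\int_{\mathbb R}a(\{f>t\})\,dt,\qquad I(f)=\int_{\mathbb R}I(\{f>t\})\,dt.\tag{2}$$
Define
$$\Lambda_h(\theta)=\min\{I(f):a(f)=1\}.$$
This number is positive, because $I$ vanishes only on constants. Testing with a single leaf gives $\Lambda_h\le2\theta^{-h}$. By (2), $\Lambda_h$ is also the minimum of $I(A)/|a(A)|$ over sets $A$ with $a(A)\neq 0$.

The first lemma compares different depths.

**Lemma 1.** *Let $f$ be a function at depth $k+m$, and let $f_k=\mathbb E[f\mid\sigma_{L_k}]$. Then $I(f_k)\le I(f)/(q\Lambda_m)$. Consequently, $\Lambda_{k+m}\ge q\Lambda_k\Lambda_m$.*

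The second says that extra correlation can be traded for an exponential reduction in influence.

**Lemma 2** (Thinning). *Let $\theta<\theta'$ and $r=\frac{\theta(1+\theta')}{\theta'(1+\theta)}<1$. For every $f$ at depth $h$ there is a function $g$ with $\|g\|_\infty\le\|f\|_\infty$, $a'(g)=a(f)$ and $I'(g)\le r^hI(f)$. Here $a'$ and $I'$ are computed at $\theta'$.*

The third places the threshold above the Kesten–Stigum bound.

**Lemma 3.** *There are $\theta>d^{-1/2}$ and $\lambda>1$ such that $\Lambda_h(\theta)\ge\lambda^h$ for all $h$.*

The three lemmas are proved in Appendix A.

**Theorem 1** (The threshold). *The limit*
$$\Lambda(\theta)=\lim_{h\to\infty}\Lambda_h(\theta)^{1/h}=\sup_{h\ge1}\,(q\Lambda_h(\theta))^{1/h}$$
*exists and is strictly decreasing in $\theta$. The number*
$$\theta_*=\sup\{\theta:\Lambda(\theta)>1\}$$
*satisfies $\theta_*>d^{-1/2}$. We have $\Lambda>1$ below $\theta_*$ and $\Lambda<1$ above it.*

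*Proof.* By Lemma 1, the sequence $\log(q\Lambda_h)$ is superadditive. Fekete's lemma gives the limit, which lies in $(0,1/\theta]$. Lemma 2 gives $\Lambda(\theta')\le r\Lambda(\theta)$ for $\theta<\theta'$. Lemma 3 gives $\theta_*>d^{-1/2}$. ∎

## 5 Erasure below the Threshold via Transport

In this section we turn a lower bound on influence into an attack. By duality, such a bound gives a flow on the hypercube with low congestion. Running the flow as a jump process changes only a sparse random set of leaves.

**Lemma 4.** *Let $\varphi\ge\eta>0$ be a probability density with respect to $\nu_h$. Suppose that $|\nu_h((\varphi-1)f)|\le\kappa I(f)$ for all $f$. If $\kappa/(q\eta)\le\rho<1$, then some $\rho$-semirandom adversary maps an input with law $\varphi\nu_h$ to an output with law $\nu_h$.*

The proof is in Appendix B.

**Theorem 2** (Nothing below the threshold). *Let $\theta<\theta_*$, let $1/\Lambda(\theta)<\beta<1$, and let $\rho_h\in[\beta^h,1)$. Then*
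$$\operatorname{Risk}_h(\rho_h)=\tfrac12\ \text{ for all large }h,\qquad\operatorname{MSE}_h(\rho_h)\to\mathbb EX_\infty^2.$$

*Proof.* For $h\ge1$ we have $X_h=\mathbb E[X_1\mid x]$, so $1-|X_h|\ge2q^d/(p^d+q^d)\ge2q^d$. Apply Lemma 4 with $\varphi=1\pm X_h$, $\eta=2q^d$ and $\kappa=1/\Lambda_h$. For large $h$ this gives two adversaries, which map $\nu_h^+$ and $\nu_h^-$ to the same law $\nu_h$. The adversarial risk of any $f$ is therefore at least
$$\tfrac12\nu_h(f=-1)+\tfrac12\nu_h(f=1)=\tfrac12 .$$

For the second claim we need a single adversary that does not know the root. Fix $k\geq 1$ and $\eta\in(0,1)$, and put
$$M=\eta+\mathbb E(X_k)_+,\qquad\varphi_\pm(x)=\frac{\eta+\mathbb E[(X_k)_\pm\mid x]}{M}.$$
These are densities bounded below by $\eta/2$. The quantity $\nu_h((\varphi_\pm-1)f)$ is a linear functional of $f_k$ that vanishes on constants and does not depend on $h$. Hence, by Lemma 1,
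$$|\nu_h((\varphi_\pm-1)f)|\le C_{k,\eta}\,I(f_k)\le\frac{C_{k,\eta}}{q\Lambda_{h-k}}\,I(f).$$
For large $h$, Lemma 4 gives adversaries $\mathcal A_\pm$ that map $\varphi_\pm\nu_h$ to $\nu_h$.

Let $\mathcal A$ run $\mathcal A_+$ when $X_h(x)\ge0$ and $\mathcal A_-$ otherwise. Given an estimator $Z$, let $g_\pm(x)$ be its expected output when $\mathcal A_\pm$ acts on $x$. Then $|g_\pm|\le1$ and $\nu_h(\varphi_+g_+)=\nu_h(\varphi_-g_-)$. Under $\mathcal A$, therefore,
$$\begin{aligned}\mathbb E[X_hZ]&=\nu_h((X_h)_+g_+)-\nu_h((X_h)_-g_-)\\&\le\sum_\pm\nu_h\big(|(X_h)_\pm-M\varphi_\pm|\big)\le2\eta+2\,\mathbb E|X_h-X_k|.\end{aligned}$$
Now use $\mathbb E(Z-X_h)^2\ge\mathbb EX_h^2-2\mathbb E[X_hZ]$. Let $h\to\infty$, then $k\to\infty$ and $\eta\to0$. The claim follows from (F3) and (1). ∎

## 6 Stable Estimators via Least Favorable Residuals

When $\Lambda(\theta)\le1$, there are sets at every depth whose influence is at most a constant times their advantage. Both quantities may be doubly exponentially small in the depth. In this section we pass from such sets to useful estimators.

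**Definition 1.** The parameter $\theta$ is *stable* if there are $\alpha>0$ and functions $f_n$, at some depths $h_n$, with $|f_n|\le1$, $a(f_n)\ge\alpha$ and $I(f_n)\to0$.

Since each $\Lambda_h$ is positive, the depths $h_n$ must tend to infinity. We argue by contraposition: if a larger parameter is not stable, then $\Lambda_h(\theta)\to\infty$.

### 6.1 An Inequality with a Small Defect

Averaging over subtrees amplifies a weak estimator, and thinning pays for the added influence. This gives the desired inequality up to an additive error.

**Lemma 5.** *Suppose that $d\theta^2>1$ and that some $\theta'>\theta$ is not stable. Then there is $c>0$ such that, at parameter $\theta$, for all large $m$ and all $f$ at depth $m$,*
$$|a(f)|\le e^{-cm}\big(I(f)+\|f\|_\infty\big).\tag{3}$$

Inequality (3) says nothing about sets of probability below $e^{-cm}$. To handle them, we split the posterior mean into a part controlled by influence and a residual. One residual is optimal at every level $t$ at once.

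**Lemma 6** (Least favorable residual). *For every $h$ and $\delta>0$ there is an odd function $R:\{\pm1\}^{L_h}\to[-1,1]$ such that*
$$|\nu_h((X_h-R)f)|\le\delta I(f)\quad\text{for all }f,\tag{4}$$
$$\nu_h((R-t)_+)=\max_A\big[\nu_h((X_h-t)\mathbf 1_A)-\delta I(A)\big]\quad\text{for all }t\in\mathbb R.\tag{5}$$

### 6.2 Removing the Defect

We apply Lemma 6 twice. The first application, to at most $\sqrt h$ subtrees, bounds the right side of (5) at depth $h$. The second converts these bounds into a sub-Gaussian residual at depth $h$. This replaces $\|f\|_\infty$ in (3) by an entropy term with a summable coefficient.

**Lemma 7.** *Assume (3) for all large $m$. There are summable sequences $\kappa_h\ge0$ and $\tau_h\in[0,q/2]$ such that, for all $h\ge0$ and all nonzero $f\ge0$,*
$$\frac{a(f)^2}{\nu_h(f)}\le\kappa_hI(f)+\tau_h\operatorname{Ent}_{\nu_h}f.$$

Because the coefficients are summable, the entropy term can be absorbed one level at a time.

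**Lemma 8** (Uniform isoperimetry). *Assume (3) for all large $m$. There is $K<\infty$ such that $\operatorname{Ent}_{\nu_h}f\le KI(f)$ for all $h$ and all $f\ge0$. In particular, every set $A$ satisfies*
$$\nu_h(A)\log\frac1{\nu_h(A)}\le KI(A).\tag{6}$$

Lemmas 5–8 are proved in Appendix C.

**Theorem 3** (No intermediate phase). *Every $\theta'>\theta_*$ is stable.*

*Proof.* Suppose that $\theta'>\theta_*$ is not stable, and pick $\theta\in(\theta_*,\theta')$. By Theorem 1, $d\theta^2>1$. Hence (3) and (6) hold at $\theta$.

Let $A$ be a set at a large depth $h$. Taking the complement changes neither $|a(A)|$ nor $I(A)$, so assume $\nu_h(A)\le1/2$. If $\nu_h(A)\le e^{-ch/2}$, then (6) gives
$$|a(A)|\le\nu_h(A)\le\frac{2K}{ch}\,I(A).$$
Otherwise (6) gives $I(A)\ge e^{-ch/2}(\log2)/K$, and then (3) gives
$$|a(A)|\le\Big(e^{-ch}+\frac{Ke^{-ch/2}}{\log2}\Big)I(A).$$
Both coefficients tend to zero, so $\Lambda_h(\theta)\to\infty$. In particular $q\Lambda_h(\theta)>1$ for some $h\ge1$. Then $\Lambda(\theta)>1$, which contradicts $\theta>\theta_*$. ∎

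## 7 Exact Inference above the Threshold via Channel Comparison

Small influence protects against one flipped leaf. To protect against a constant fraction of flipped leaves, we apply a function of small influence recursively. The function must then work on inputs that are as noisy as its own output.

**Definition 2.** A *certificate* for $\theta$ consists of a depth $H\ge1$, a number $s\in(0,1)$ and a function $G:\{\pm1\}^{L_H}\to[-1,1]$. For the $s$-noisy leaves $y$, they must satisfy
$$\mathbb E[\sigma_oG(y)]\ge s,\qquad\sum_{u\in L_H}\mathbb E|G(y)-G(y^u)|\le\tfrac14 .$$

The estimators from Theorem 3 expect clean leaves. The next lemma supplies them. It is closely related to the convergence in the degradation metric studied in [19], and we derive it from Proposition 1.

**Lemma 9.** *Let $d^{-1/2}<\theta<\theta'$ and $s\in(0,1)$. For all large $m$ there is a Markov kernel with the following property. For each value of the root, it maps the law of the $s$-noisy leaves at depth $m$ and parameter $\theta'$ to the law of the clean leaves at depth $m$ and parameter $\theta$.*

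**Lemma 10.** *If $\theta>d^{-1/2}$ is stable, then every $\theta'>\theta$ has a certificate in which $s$ and the values of $G$ are rational.*

**Lemma 11.** *Suppose that $\theta$ has a certificate of depth $H$, and let $\rho\le d^{-2H}/8$. Then there is a randomized estimator $Z$, using $O(d^h)$ arithmetic operations, such that*
$$\mathbb E\max_{x'\in B(x,S)}(Z(x')-X_h(x))^2\to0 .$$
*The adversarial risk of $\operatorname{sign}Z$ converges to $\frac12(1-\mathbb E|X_\infty|)$.*

Lemmas 9–11 are proved in Appendix D. The maximum in Lemma 11 is inside the expectation, so the adversary may know every spin and all of the estimator's random choices.

**Theorem 4** (Everything above the threshold). *For every $\theta>\theta_*$ there is $\rho_0>0$ such that, for all $\rho\le\rho_0$,*
$$\operatorname{Risk}_h(\rho)\to\tfrac12(1-\mathbb E|X_\infty|),\qquad\operatorname{MSE}_h(\rho)\to0.$$
*Both limits are attained in time linear in the number of leaves.*

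*Proof.* Pick $\theta_1\in(\theta_*,\theta)$. It is stable by Theorem 3, and $\theta_1>d^{-1/2}$ by Theorem 1. Lemma 10 gives a certificate for $\theta$. Lemma 11 and (1) complete the proof. ∎

**Corollary 1.** *For every $d\ge2$ we have $d^{-1/2}<\theta_*\le0.998$, and $\theta_*$ can be computed to any prescribed accuracy.*

*Proof.* If $\theta>d^{-1/2}$ has a certificate, then Lemma 11 and (F3) give a limiting risk below $1/2$. By Theorem 2, this forces $\theta\ge\theta_*$.

For $\theta=0.998$, take $H=2$ and $s=0.98$, and let $G$ be the majority of three leaves. The paths to these leaves use at most six edges. So $G$ errs with probability at most $6q+3(0.01)^2\le0.01$. A leaf matters only when the other two differ, so the total influence is at most $6(6q+0.02)\le1/4$. This is a certificate.

Each rational $\theta<\theta_*$ has a finite witness, namely a depth $h\ge1$ with $q\Lambda_h>1$. Each rational $\theta>\theta_*$ has a rational certificate. Both can be checked in exact arithmetic. Enumerating them over rational $\theta\in(d^{-1/2},1)$ gives lower and upper bounds that converge to $\theta_*$. ∎

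**Remark.** Lemma 2 shows that $\mathbb E|X_\infty|$ is nondecreasing in $\theta$, and it is positive at $\theta_*$. So the limiting risk for small $\rho$ jumps at $\theta_*$. For $d^{-1/2}<\theta<\theta_*$, random errors at any fixed rate below $1/2$ cost nothing [19], while semirandom errors at an exponentially small rate destroy the signal. In particular, the transition moves for every degree, which answers the question in [9].

## 8 Discussion

For small corruption rates, robustness in this model is either unattainable or asymptotically free. The quantity $\Lambda(\theta)$ decides which case holds, and its definition involves no adversary. Each case can be confirmed by a computation on a finite tree.

Our theorems leave three things open. They do not cover the critical point $\theta=\theta_*$. The rate $\rho_0$ in Theorem 4 is not explicit, and we do not know whether partial recovery occurs at larger corruption rates. Finally, the step from stable estimators to the exact posterior uses Proposition 1. An extension to larger alphabets would need a substitute for it wherever belief propagation has several nontrivial fixed points.

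## A Proofs from Section 4

**Proof of Lemma 1.** Fix $v\in L_k$, and let $\zeta$ be the spins on $L_k\setminus\{v\}$. Given $\zeta$, the leaves outside the subtree of $v$ are independent of $(\sigma_v,x_v)$. Define the depth-$m$ function $g_{v,\zeta}(x_v)=\mathbb E[f\mid x_v,\zeta]$.

Flipping $\sigma_v$ changes $f_k$ by $2|a(g_{v,\zeta})|$ in absolute value. Hence
$$I(f_k)\le\frac2{\Lambda_m}\sum_v\mathbb E\,I(g_{v,\zeta}).$$
By (F1), the law of $x_v$ given $\zeta$ is at least $2q\nu_m$. Jensen's inequality then gives $I(f)\ge2q\sum_v\mathbb E\,I(g_{v,\zeta})$. This proves the first claim. The second follows because $a(f_k)=a(f)$. ∎

**Proof of Lemma 2.** Let $\sigma$ have parameter $\theta'$. Declare each edge open independently with probability $\theta/\theta'$. Call a vertex *real* if an open path joins it to the root. Define new spins $\hat\sigma$ as follows.

- A real vertex keeps its spin.
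- A non-real child of a real vertex gets a fresh uniform spin.
- A child of a non-real vertex copies the new spin of its parent with correlation $\theta$.

Reveal the construction from the root down. In every case the next spin has conditional mean $\theta$ times the new spin of its parent. So $\hat\sigma$ is a broadcast process with parameter $\theta$ and root $\sigma_o$.

Its leaves $\hat x$ depend only on $x$ and on independent randomness. Put $g(x)=\mathbb E[f(\hat x)\mid x]$. Then $\|g\|_\infty\le\|f\|_\infty$ and $a'(g)=a(f)$. A flip at $u$ has an effect only if $u$ is real, so
$$I'(g)\le\sum_u\mathbb E\big[\mathbf 1\{u\text{ real}\}\,|f(\hat x)-f(\hat x^u)|\big].$$
Let $\chi_e$ be the product of the new spins at the two ends of an edge $e$. Conditioning on $u$ being real changes the mean of $\chi_e$ only on the path to $u$. By Bayes' rule,
$$\mathbb P(u\text{ real}\mid\hat\sigma)=\prod_{e\text{ on the path to }u}\frac\theta{\theta'}\cdot\frac{1+\theta'\chi_e}{1+\theta\chi_e}\le r^h.$$
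Hence $I'(g)\le r^hI(f)$. ∎

**Proof of Lemma 3.** For $y\in\{\pm1\}^{d-1}$ with $i$ plus signs and $j$ minus signs, put $\gamma(y)=\int_q^pt^i(1-t)^j\,dt$. Differentiating the product measure in its bias shows that, for $g$ at depth one,
$$\nu_1^+(g)-\nu_1^-(g)=\sum_{u\in L_1}\sum_y\gamma(y)\,\Delta_ug(y).$$
Here $\Delta_ug$ is the value of $g$ with $x_u=1$ minus its value with $x_u=-1$.

Apply this identity at each level in turn. For a leaf $u$, let $y_k$ be the spins of the siblings of the level-$k$ vertex on the path to $u$. We obtain
$$2a(f)=\sum_{u\in L_h}\ \sum_{y_1,\dots,y_h}\Big(\prod_k\gamma(y_k)\Big)\,\mathbb E[\Delta_uf\mid y_1,\dots,y_h].$$
Comparing with $I(f)=\sum_u\mathbb E|\Delta_uf|$ gives
$$\Lambda_h\ge2\min_{y_1,\dots,y_h}\frac{\mathbb P(y_1,\dots,y_h)}{\prod_k\gamma(y_k)}.\tag{7}$$
The probability in (7) is the sum of the entries of $\mathbf v_h$, where
$$\mathbf v_0=\begin{pmatrix}1/2\\1/2\end{pmatrix},\qquad\mathbf v_k=\begin{pmatrix}p&q\\q&p\end{pmatrix}\begin{pmatrix}p^iq^j&0\\0&q^ip^j\end{pmatrix}\mathbf v_{k-1},$$
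and $i,j$ count the signs in $y_k$. We now find a continuous function $\lambda(\theta)$ with $\Lambda_h\ge\lambda(\theta)^h$ and $\lambda(d^{-1/2})>1$. The lemma then follows by continuity.

*The case $d\ge3$.* Put $w_i=p^iq^{d-i}+q^ip^{d-i}$. One step multiplies the smaller entry of $\mathbf v$ by at least $\min(w_i,w_{i+1})$. So we may take
$$\lambda(\theta)=\min_y\frac{\min(w_i,w_{i+1})}{\gamma(y)}.$$
At $\theta=d^{-1/2}$, the ratios are $3\sqrt3/5$ and $3\sqrt3/4$ for $d=3$. They are $3/2$ and $27/22$ for $d=4$. All four exceed $1$.

For $d\ge5$, assume by symmetry that $n=i-j\ge0$, and put $c_n(z)=\cosh(n\operatorname{artanh}z)$. Then
$$\min(w_i,w_{i+1})=2^{1-d}(1-\theta^2)^{d/2}c_{n-1}(\theta),\qquad\gamma(y)=2^{1-d}\int_0^\theta(1-z^2)^{(d-1)/2}c_n(z)\,dz.$$
For $0\le z\le\theta$ we have $c_n(z)\le(1+z)(1-z^2)^{-1/2}c_{n-1}(\theta)$. Therefore
$$\lambda(\theta)\ge\frac{(1-\theta^2)^{d/2}}{\theta+\theta^2/2}.$$
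At $\theta=d^{-1/2}$, the numerator increases with $d$ and the denominator decreases. At $d=5$ the ratio exceeds $0.57/0.55>1$.

*The case $d=2$.* Here $\gamma(y)=\theta/2$. We track the geometric mean $\omega$ of the two entries of $\mathbf v$, and the bias $b$, which is their difference divided by their sum.

The diagonal matrix multiplies $\omega$ by $\sqrt{1-\theta^2}/2$ and sends $b$ to $b'=(b\pm\theta)/(1\pm\theta b)$. The other matrix sends $b'$ to $\theta b'$ and multiplies $\omega$ by
$$\sqrt{\frac{1-\theta^2b'^2}{1-b'^2}}\ge\sqrt{1+(1-\theta^2)b'^2}.$$
By induction, $|b|\le\bar b:=2\theta^2/(1+\theta^2)<\theta$. Hence $|b'|\ge(\theta-\bar b)/2$. The sum of the entries is at least $2\omega$, so we may take
$$\lambda(\theta)=\frac{\sqrt{1-\theta^2}}\theta\sqrt{1+(1-\theta^2)(\theta-\bar b)^2/4}.$$
This exceeds $1$ at $\theta^2=1/2$. ∎

## B Proofs from Section 5

**Proof of Lemma 4.** By the Hahn–Banach theorem, there are numbers $w(x,u)\in[-\kappa,\kappa]$ such that, for all $f$,
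$$\nu_h((1-\varphi)f)=\sum_{x,u}\nu_h(x)\,w(x,u)\,\big(f(x^u)-f(x)\big).\tag{8}$$
Move each negative term to the reversed edge. Then (8) also holds with $w$ replaced by
$$j(x,u)=w(x,u)_++\frac{\nu_h(x^u)}{\nu_h(x)}\,w(x^u,u)_-.$$
By (F1), $0\le j\le\kappa(1+p/q)=\kappa/q$.

For $t\in[0,1]$, put $\varphi_t=(1-t)\varphi+t\ge\eta$. Consider the Markov process that, in state $x$ at time $t$, flips $u$ at rate $j(x,u)/\varphi_t(x)$. By (8), the laws $\varphi_t\nu_h$ solve its forward equation. So the process started from $\varphi\nu_h$ has law $\nu_h$ at time $1$.

Every rate is at most $\kappa/(q\eta)\le\rho\le\ell:=-\log(1-\rho)$. Give each leaf an independent Poisson clock of rate $\ell$. When the clock of $u$ rings, flip $u$ with probability equal to its current rate divided by $\ell$. This realizes the process.

The set of leaves whose clocks ring in $[0,1]$ has the law of $S$ and is independent of the initial state. Given $S$, the adversary samples the clocks conditionally on this set being $S$, and runs the process. No leaf outside $S$ changes. ∎

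## C Proofs from Section 6

**Proof of Lemma 5.** Let $r$ be as in Lemma 2. Choose $c>0$ so small that
$$r\,e^c\,\theta^{-2c/\log(d\theta^2)}<1.\tag{9}$$
Suppose that (3) fails for infinitely many $m$. For each such $m$ there is $f$ with $|f|\le1$ and
$$a:=a(f)>e^{-cm}(I(f)+1).$$
Replacing $f$ by its odd part preserves these properties. Then $\mathbb E[f(x_v)\mid\sigma_v]=a\sigma_v$ for a vertex $v$ at height $m$.

Let $k$ be the least nonnegative integer with $a^2(d\theta^2)^k\ge1$. Then $k\le1+2cm/\log(d\theta^2)$. At depth $k+m$, put
$$W=\frac1{a(d\theta)^k}\sum_{v\in L_k}f(x_v).$$
We have $\mathbb E[\sigma_oW]=1$. Since $\mathbb E(\sum_{v\in L_k}\sigma_v)^2\le d^k\sum_{j=0}^k(d\theta^2)^j$, we also have
$$\mathbb EW^2\le B:=1+\frac{d\theta^2}{d\theta^2-1}.$$

Let $g$ be $W/B$ clipped to $[-1,1]$. The bound $(|W|-B)_+\le W^2/(4B)$ gives $a(g)\ge3/(4B)$. Clipping is 1-Lipschitz and each $x_v$ has law $\nu_m$, so
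$$I(g)\le\theta^{-k}I(f)/a\le\theta^{-k}e^{cm}.$$
Lemma 2 now gives a function at $\theta'$ that is bounded by $1$, has advantage at least $3/(4B)$, and has influence at most $r^m\theta^{-k}e^{cm}$. By (9), this influence tends to zero. So $\theta'$ is stable, a contradiction. ∎

**Proof of Lemma 6.** Let $\mathcal K$ be the set of functions $D$ with $\nu_h(Df)\le\delta I(f)$ for all $f$. It is compact and convex, its support function is $\delta I$, and its members have mean zero. Let $D$ be the projection of $X_h$ onto $\mathcal K$ in $L^2(\nu_h)$, and put $R=X_h-D$. Then (4) holds.

The isometry $F\mapsto-F(-\,\cdot)$ fixes $X_h$ and preserves $\mathcal K$. The projection is unique, so $R$ is odd.

The optimality condition for the projection is $\nu_h(DR)=\delta I(R)$. By the coarea formula,
$$\int_{\mathbb R}\big[\delta I(\{R>t\})-\nu_h(D\mathbf 1_{\{R>t\}})\big]\,dt=0.$$
The integrand is a nonnegative, right-continuous step function. It therefore vanishes for every $t$. For any set $A$,
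$$\nu_h((X_h-t)\mathbf 1_A)-\delta I(A)\le\nu_h((R-t)\mathbf 1_A)\le\nu_h((R-t)_+).$$
Both inequalities are equalities for $A=\{R>t\}$, which proves (5). Taking $t=1$ gives $R\le1$, and oddness gives $R\ge-1$. ∎

**Proof of Lemma 7.** For large $h$, put
$$k=\Big\lfloor\frac{\log h}{2\log d}\Big\rfloor,\quad N=d^k\le\sqrt h,\quad m=h-k,\quad\varepsilon=e^{-cm},\quad\delta=q^{-N}\varepsilon,\quad b=\frac{\theta^k}{cm}.$$
Then $\delta=O(e^{-ch/2})$ and $b=O(h^{-1-\gamma})$, where $\gamma=\log(1/\theta)/(2\log d)>0$.

*Step 1: residuals in the subtrees.* Apply Lemma 6 at depth $m$ with parameter $\varepsilon$, and call the residual $R$. By (5) with $t=0$, by (3) and by oddness, $\nu_m(|R|)\le2\varepsilon$.

Let $\mu=\nu_m^{\otimes N}$, viewed as a law on the blocks $(x_v)_{v\in L_k}$. Put $\mathbf X=(X_m(x_v))_v$ and $\mathbf R=(R(x_v))_v$. Since $|R|\le1$, we have $\nu_m(e^{cm|R|})\le1+e^{cm}\nu_m(|R|)\le3$. By (F2) and Markov's inequality,
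$$\mu(\Phi(\mathbf R)>t)\le\mu\Big(\sum_v|R(x_v)|>t\theta^{-k}\Big)\le3^Ne^{-t/b}.\tag{10}$$

*Step 2: a bound for each $t\in[0,1]$.* Define the multi-affine polynomial
$$P_t(y)=\mathbb E\Big[(\sigma_o-t)\prod_{v\in L_k}(1+\sigma_vy_v)\Big]=\Psi(y)(\Phi(y)-t).$$
On $[-1,1]^N$ we have $|P_t|\le2^{N+1}$ and $|\partial_vP_t|\le2^N$. Given $\sigma_v$, the block $x_v$ has law $(1+\sigma_vX_m)\nu_m$. Hence
$$(X_h-t)\nu_h=P_t(\mathbf X)\,\mu,\qquad\nu_h=\Psi(\mathbf X)\,\mu\ge(2q)^N\mu.$$

Replace the coordinates of $\mathbf X$ by those of $\mathbf R$ one at a time. This gives
$$P_t(\mathbf X)-P_t(\mathbf R)=\sum_v(X_m-R)(x_v)\,Q_v,$$
where $|Q_v|\le2^N$ and $Q_v$ does not depend on $x_v$. Apply (4) in block $v$ with the other blocks fixed, and sum over $v$. For every set $A$,
$$\mu\big((P_t(\mathbf X)-P_t(\mathbf R))\mathbf 1_A\big)\le2^N\varepsilon I_\mu(A)\le\delta I(A).$$
Together with (10), this gives
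$$\nu_h((X_h-t)\mathbf 1_A)-\delta I(A)\le\mu(P_t(\mathbf R)_+)\le2\cdot6^Ne^{-t/b}.\tag{11}$$

*Step 3: a sub-Gaussian residual.* Apply Lemma 6 at depth $h$ with parameter $\delta$, and call the residual $R'$. For $\sqrt b\le z\le1$, oddness, (5) and (11) give
$$\nu_h(|R'|>z)\le\frac4z\,\nu_h((R'-z/2)_+)\le\Big[8\cdot6^Nb^{-1/2}e^{-1/(4\sqrt b)}\Big]e^{-z/(4b)}.$$
Since $b^{-1/2}/N\to\infty$, the bracket is at most $1$ for large $h$. It follows that
$$\nu_h(|R'|>z)\le2e^{-z^2/(4b)}\quad\text{for all }z\ge0,$$
because this bound is trivial for $z<\sqrt b$ and for $z>1$.

Integrating the tail gives $\nu_h(R'^{\,2j})\le2\,j!\,(4b)^j$ for $j\ge1$, and the odd moments vanish. Using $(2j)!\ge2^j(j!)^2$, we get $\nu_h(e^{\lambda R'})\le e^{4b\lambda^2}$ for all real $\lambda$.

*Step 4: conclusion.* Let $f\ge0$ with $\nu_h(f)=1$. Apply (E4) to $\lambda R'$, optimize over $\lambda$, and use (4). This gives
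$$|a(f)|\le\delta I(f)+4\sqrt{b\operatorname{Ent}_{\nu_h}f}.$$
One of the two terms on the right is at least $|a(f)|/2$, and $|a(f)|\le1$. Hence
$$a(f)^2\le2\delta I(f)+64b\operatorname{Ent}_{\nu_h}f.$$
By homogeneity, the lemma holds for large $h$ with $\kappa_h=2\delta$ and $\tau_h=64b\le q/2$. For the finitely many remaining depths, take $\kappa_h=1/\Lambda_h$ and $\tau_h=0$, and use $|a(f)|\le\nu_h(f)$. ∎

**Proof of Lemma 8.** Put $\bar\nu_h=p\nu_h^++q\nu_h^-$, so that $2q\nu_h\le\bar\nu_h\le2p\nu_h$. Define
$$K_{-1}=0,\qquad K_h=\frac{K_{h-1}+\kappa_h/q}{1-\tau_h/q}.$$
By Lemma 7, $\sup_hK_h<\infty$. We show by induction that $\operatorname{Ent}_{\bar\nu_h}f\le K_hI_{\bar\nu_h}(f)$.

For $h\ge1$ we have $\nu_h^+=\bar\nu_{h-1}^{\otimes d}$. By (E3), the induction hypothesis and symmetry,
$$\operatorname{Ent}_{\nu_h^\pm}f\le K_{h-1}I_{\nu_h^\pm}(f).$$
This also holds for $h=0$, when $\nu_0^\pm$ are point masses.

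Decompose the entropy under $\bar\nu_h$ according to the root spin, and bound the contribution of the root by (E2). This gives
$$\operatorname{Ent}_{\bar\nu_h}f\le K_{h-1}I_{\bar\nu_h}(f)+\frac{4pq\,a(f)^2}{\bar\nu_h(f)}\le K_{h-1}I_{\bar\nu_h}(f)+\frac{2a(f)^2}{\nu_h(f)}.$$
By Lemma 7 and (E1), the last term is at most $(\kappa_hI_{\bar\nu_h}(f)+\tau_h\operatorname{Ent}_{\bar\nu_h}f)/q$. Rearranging completes the induction.

Finally, (E1) and the comparison of $\nu_h$ with $\bar\nu_h$ give $\operatorname{Ent}_{\nu_h}f\le(p/q)K_hI(f)$. ∎

## D Proofs from Section 7

**Proof of Lemma 9.** Take an independent sign process that equals $+1$ on $L_1$ and has correlation $\theta/\theta'$ on all lower edges. Multiply the noisy leaves by its leaves. We may then assume that the edges at the root have correlation $\theta'$ and all other edges have correlation $\theta$.

Given the root, the $d$ subtrees are independent, so it suffices to treat one of them. Put $n=m-1$, and compute $X_n$ and $\widetilde X_n$ at parameter $\theta$. By Proposition 2, we must show that for large $n$,
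$$\mathbb E(\theta'\widetilde X_n-t)_+\ge\mathbb E(\theta X_n-t)_+\quad\text{for all }t\ge0.\tag{12}$$

We first show that $\max X_n$ converges to the largest point $\bar z$ of the support of $X_\infty$. Let $T(z)=\tanh(d\operatorname{artanh}(\theta z))$. In the variable $\ell=\operatorname{artanh}z$, this map has derivative $d\theta/(1+(1-\theta^2)\sinh^2\ell)$. It is thus strictly concave for $\ell\ge0$, and has at most one positive fixed point.

By (F3), $\bar z>0$. The variable $X_\infty$ is obtained by one step of belief propagation from the corresponding limits at the children. Given the root, those limits are independent, and each has a law equivalent to that of $X_\infty$. Hence $T(\bar z)=\bar z$. The numbers $\max X_n=T^n(1)$ decrease to a fixed point that is at least $\bar z$, so they converge to $\bar z$.

Now fix $t_1\in(\theta\bar z,\theta'\bar z)$. For large $n$, the right side of (12) vanishes for all $t\ge t_1$. On $[0,t_1]$, Proposition 1 shows that the difference of the two sides converges to
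$$\mathbb E(\theta'X_\infty-t)_+-\mathbb E(\theta X_\infty-t)_+ .$$
This limit is continuous and strictly positive on $[0,t_1]$. The convergence is uniform, because both sides of (12) are 1-Lipschitz in $t$. So (12) holds for large $n$. ∎

**Proof of Lemma 10.** Let $\alpha$ be as in Definition 1, and fix a rational $s\in(0,\alpha)$. Take $m$ and the kernel from Lemma 9, and put $M=d^m$. By stability at $\theta$, there is $f$ at some depth $H=k+m$, with $k\ge1$, such that
$$|f|\le1,\qquad a(f)\ge\alpha,\qquad I(f)\le\frac{q^M}{8M}.$$

Let $y$ be the $s$-noisy leaves at depth $H$ and parameter $\theta'$. Let $\xi$ be an independent broadcast process with parameter $\theta/\theta'$ and $\xi_o=1$. For each $v\in L_k$, apply the kernel independently to the block $y_v$ and multiply the result by $\xi_v$. Call the outcome $x$.

The process $\xi\sigma$ has parameter $\theta$. Given this process on $L_k$, the blocks $x_v$ are independent with laws $\nu_m^{\xi_v\sigma_v}$. So $(\sigma_o,x)$ has exactly the law of the root and the clean leaves at parameter $\theta$. Put $G(y)=\mathbb E[f(x)\mid y]$. Then $\mathbb E[\sigma_oG(y)]\ge\alpha>s$.

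Let $\operatorname{osc}_vf(x)$ be the oscillation of $f$ over block $v$, with the other blocks fixed. A flip of $y$ inside block $v$ affects only $x_v$. Hence $\mathbb E|G(y)-G(y^u)|\le\mathbb E\operatorname{osc}_vf$ for each leaf $u$ below $v$. The oscillation is at most the sum of the differences of $f$ over all edges of the block's hypercube. By (F1),
$$\mathbb E\operatorname{osc}_vf\le q^{-M}\sum_{u\text{ below }v}\mathbb E|f(x)-f(x^u)|.$$
The total influence of $G$ is therefore at most $Mq^{-M}I(f)\le1/8$. Both inequalities in Definition 2 are strict, so we may perturb $G$ to take rational values. ∎

**Proof of Lemma 11.** Replace $G$ by its odd part, and scale it down so that $\mathbb E[\sigma_oG(y)]=s$. Neither step increases its influence. Put $N=d^H$. For large $h$, choose $k\in[\sqrt h,\sqrt h+H)$ such that $H$ divides $h-k$.

*The estimator.* For each leaf $u$, let $Y_u$ be the observed value times an independent sign of mean $s$. Then treat the vertices $v$ at heights $H,2H,\dots,h-k$ in order. The *inputs* of $v$ are its $N$ descendants $H$ levels below. Put
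$$Y_v=\operatorname{sign}\big(G((Y_u)_{u\text{ input of }v})-U_v\big),$$
where the $U_v$ are independent and uniform on $[-1,1]$. The output is $Z=\Phi((sY_v)_{v\in L_k})$. This takes $O(d^h)$ operations.

*The uncorrupted run.* By induction on the height, the $Y_v$ on each treated level are independent given the spins on that level, and $Y_v$ has conditional mean $s\sigma_v$. So the output is $\widetilde X_k=\mathbb E[X_k\mid(Y_v)_{v\in L_k}]$. By Proposition 1,
$$\mathbb E(\widetilde X_k-X_k)^2=\mathbb EX_k^2-\mathbb E\widetilde X_k^2\to0.$$
With (F3), this gives $\mathbb E(\widetilde X_k-X_h)^2\to0$. The sign of the output errs with probability $\frac12(1-\mathbb E|\widetilde X_k|)$, which converges to $\frac12(1-\mathbb E|X_\infty|)$.

*The effect of corruption.* Let $E_v$ be the event that some $x'\in B(x,S)$ changes $Y_v$, with the estimator's randomness held fixed. Let $e_n=\mathbb P(E_v)$ for $v$ at height $nH$. Then $e_0=\rho$ and $\mathbb P(E_v\mid\sigma_v)\le2e_n$.

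Call an input $u$ of $v$ *pivotal* if flipping $Y_u$ alone changes $Y_v$ in the uncorrupted run. This event depends only on $U_v$ and the other inputs. Its probability is $\frac12\mathbb E|G(y)-G(y^u)|$, and these probabilities sum to at most $1/8$.

If $E_v$ occurs, then either $E_u$ occurs for a pivotal input $u$, or $E_u$ occurs for two different inputs. Given the spins of the inputs, the leaves, corruptible sets and random choices in their subtrees are independent. Hence
$$e_{n+1}\le\tfrac18\cdot2e_n+\binom N2(2e_n)^2\le\frac{e_n}4+2N^2e_n^2.$$
Since $\rho\le1/(8N^2)$, induction gives $e_n\le2^{-n}\rho$.

The probability that the adversary can change any $Y_v$ with $v\in L_k$ is therefore at most $d^k2^{-(h-k)/H}$, which tends to zero. Outside this event, $Z(x')$ equals the output of the uncorrupted run for every $x'\in B(x,S)$. Since $Z$ and $X_h$ are bounded, both claims follow. ∎
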